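\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{corollary}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wmax}{W_{\max}}
\newcommand{\Wmin}{W_{\min}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newenvironment{prf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Interlayer Tail Dependence and Robustness to Cascading Failures in Multilayer Inhomogeneous Random Graphs}
\author{Claude}
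\date{Autonomous unpublished manuscript}

\begin{abstract}
A single scale-free network withstands almost any amount of random damage, whereas independent scale-free layers that rely on one another collapse abruptly. We study how much dependence between large degrees prevents this collapse in multilayer inhomogeneous random graphs with finite-mean weights. An exact representation of the cascade gives a law of large numbers for the mutually connected giant component, under arbitrary dependence between the layer weights and at all but countably many damage levels. The collapse is abrupt whenever $\E[\Wmax\Wmin]<\infty$, where $\Wmax$ and $\Wmin$ are the largest and smallest weights of a node. For exchangeable weights we find a necessary and sufficient condition for robustness, which agrees with the divergence of this moment up to a logarithmic factor. Under multivariate regular variation with index $\alpha\in(1,2)$ and tail-equivalent margins, the upper tail dependence coefficient bounds the size of the heavily damaged giant from both sides, with optimal exponents. When the coefficient is positive, we also find the threshold number of surviving nodes, which is $N^{\alpha/2}$ out of $N$ for Pareto tails. Upper tail dependence is not necessary for robustness: two such Pareto layers joined by a Gaussian copula are robust if $\rho>\alpha-1$, and collapse abruptly if $0\le\rho<\alpha-1$.
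\end{abstract}

\begin{highlights}
\item Prove a limit theorem for the mutual giant with dependent finite-mean weights.
\item Give a necessary and sufficient robustness criterion for exchangeable weights.
\item Relate upper tail dependence to the surviving size for tail indices in $(1,2)$.
\item Find the critical correlation for Pareto layers under an equicorrelated Gaussian copula.
\end{highlights}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In many infrastructural and financial systems, a node works only if it stays connected in each of several networks. Damage then passes back and forth between the layers. A single network with infinite degree variance keeps a giant component when any fixed fraction of its nodes, short of all of them, is removed at random \cite{cohen}. In contrast, \cite{buldyrev} found that two such networks, coupled at random, disintegrate abruptly at a positive threshold. The reason is that a hub of one layer typically has few links in the other. Dependence between the large degrees of different layers should therefore decide whether the system is robust.

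Tools for describing this dependence are now available. The multilayer inhomogeneous random graph (MIRG) of \cite{cirkovic} passes multivariate regular variation (MRV) from latent weights to degrees. Han and Wang \cite{hanwang} estimate its upper tail dependence (UTD) coefficient from the observed degrees. Their motivation is the propagation of risk across layers, but they do not connect the coefficient to the outcome of a cascade.

Work on cascades offers partial answers. Self-consistency equations for the surviving component were derived by tree approximations in \cite{son,baxter}, and applied to correlated layers in \cite{min}. Using generating functions, \cite{bsc} predicted a zero threshold when two scale-free layers have identical degrees. A self-similarity argument in \cite{serrano} extends this prediction to homogeneous joint densities for which the probability that both weights exceed $x$ decays like a power $x^{-a}$ with $a<2$. On the rigorous side, \cite{molloy} and \cite{jerrum} determined the size of the surviving component for two Erd\H{o}s--R\'enyi layers. To our knowledge, neither a limit theorem for dependent heavy-tailed weights nor a general criterion for robustness has been given.

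We address both questions for MIRGs with $L\ge2$ layers, finite-mean weights and connection functions that are asymptotically linear at zero. After proving that the self-consistency equations give the size of the surviving component, outside a countable set of damage levels, we obtain three conclusions.
\begin{enumerate}
\item \emph{A mixed moment replaces the second moment.} The collapse is abrupt if $\E[\Wmax\Wmin]<\infty$. For exchangeable weights, robustness is equivalent to the unboundedness of a truncated version of this moment.
\item \emph{UTD measures what survives heavy damage.} Assume MRV with index $\alpha\in(1,2)$ and tail-equivalent margins, and let $\lambda$ be the joint UTD coefficient. As the retained fraction tends to zero, the giant has the same order as for identical weights if and only if $\lambda>0$. The limiting ratio is at least $\lambda^{2/(2-\alpha)}$, and this bound is attained. The size asymptotics hold even when the retained fraction vanishes with the network size, down to the threshold below which no two nodes are mutually connected.
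\item \emph{Asymptotic independence contains a phase transition.} When joint exceedance probabilities have power-law exponents, the sign of one variational quantity separates robustness from abrupt collapse, with no symmetry assumption. We also obtain the critical exponent. For equicorrelated Gaussian copulas with Pareto margins, the boundary is explicit.
\end{enumerate}

The proofs rest on an exact representation of the whole cascade by independent exponential clocks. For one layer, such clocks go back to Sellke's construction of epidemics \cite{sellke} and appear in encodings of the multiplicative coalescent \cite{limic,martinrath}. We show that the same clocks can be reused in every round of the cascade, although the layers feed back on each other.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:copula} applies them to copula families, and Section~\ref{sec:conc} lists what remains open. The Appendix contains the proofs.

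\section{Model}
\label{sec:model}

This section describes the graph, the failure mechanism and the measures of dependence. For a vector $w$ we put $|w|=\max_l|w_l|$. Inequalities between vectors hold in every coordinate, and $\one=(1,\dots,1)$. We write whp for ``with probability tending to one''.

\subsection{Multilayer inhomogeneous random graph}

Fix $L\ge2$. Let $\W_1,\dots,\W_N$ be i.i.d.\ copies of $\W=(W_1,\dots,W_L)\in[0,\infty)^L$, and let $T_l(N)=\sum_iW_{il}$. Following \cite{cirkovic,hanwang}, the numbers of edges are independent given the weights, with
\[
A_{ijl}\sim\operatorname{Poisson}\left(g_l\left(\frac{W_{il}W_{jl}}{T_l(N)}\right)\right),\qquad i\le j,\quad l\in[L].
\]
Throughout the paper we assume that
\begin{equation}
\label{eq:standing}
\mu_l:=\E W_l\in(0,\infty),\qquad g_l(0)=0,\qquad \lim_{x\downarrow0}g_l(x)/x=c_l\in(0,\infty),
\end{equation}
and we set $\kappa_l=c_l/\mu_l$. The ordered coordinates of $\W$ are $\Wmin=W_{(1)}\le W_{(2)}\le\dots\le W_{(L)}=\Wmax$.

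\subsection{Cascading failures}

Each node is retained independently with probability $p$, and otherwise removed from all layers. A set of retained nodes is \emph{mutually connected} if it induces a connected graph in every layer. The maximal such sets, called \emph{mutual components}, partition the retained nodes. The mutual component $\mathcal C(i)$ of node $i$ is what remains after repeatedly discarding all nodes that are disconnected from $i$ in some layer. This is the cascade of \cite{buldyrev}, seen from $i$. Let $M_N(p)$ and $M_N'(p)$ be the sizes of the largest and second largest mutual components.

To describe their limits, put $\psi(w)=|w|\wedge|w|^2$. Let $\sigma$ be a measure on $E=[0,\infty)^L\setminus\{0\}$ with $\int\psi\,d\sigma<\infty$. For $\theta\in[0,\infty)^L$ define
\[
\Phi_\theta(w)=\prod_{m=1}^L\left(1-e^{-\theta_mw_m}\right),\qquad G_l^\sigma(\theta)=\kappa_l\int w_l\Phi_\theta(w)\,\sigma(dw).
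\]
The equation $\theta=G^\sigma(\theta)$ has a largest solution $\theta^\sigma$ (see \ref{app:basic}), and we set
\[
s(\sigma)=\int\Phi_{\theta^\sigma}\,d\sigma .
\]
Let $P$ be the law of $\W$ restricted to $E$, and write $G=G^P$. For all $p>0$ put
\[
\theta(p)=\theta^{pP},\qquad S(p)=s(pP),\qquad p_c=\inf\{p>0:S(p)>0\}.
\]
The function $S$ is nondecreasing and $S(p)\le p$. If $p_c>1$, even the undamaged network has no mutual giant.

\begin{definition}[Robustness and abrupt collapse]
The MIRG is \emph{robust} if $p_c=0$. It \emph{collapses abruptly} if there is $\delta>0$ such that $S(p)\notin(0,\delta)$ for all $p\in(0,1]$.
\end{definition}

An abrupt collapse implies $p_c>0$, and $S$ jumps at $p_c$ if $p_c<1$.

\subsection{Multivariate regular variation and upper tail dependence}

Let $\bar F(x)=\PP(W_1>x)$. Some of our results use the following form of MRV; see \cite{resnick} for background.

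\begin{definition}[Condition (R)]
The function $\bar F$ is regularly varying with index $-\alpha$, where $\alpha\in(1,2)$. Moreover, $\PP(\W/x\in\cdot)/\bar F(x)\to\nu$ as $x\to\infty$ on $\nu$-continuity sets bounded away from $0$, and $\nu(w_l>1)=1$ for every $l$.
\end{definition}

If no margin of $\nu$ vanishes, the last requirement can be met by rescaling $W_l$ and the argument of $g_l$, which does not change the graph. The range $\alpha\in(1,2)$ is the one reported for the Reddit networks in \cite{hanwang}. The pairwise and joint UTD coefficients are
\[
\lambda^{l,m}=\nu(w_l>1,w_m>1),\qquad \lambda=\nu(w>\one)=\lim_{x\to\infty}\PP(\Wmin>x\mid W_1>x).
\]
The estimator of \cite{hanwang} targets $\lambda^{l,m}$. For two layers, $\lambda=\lambda^{1,2}$.

\section{Theoretical results}
\label{sec:theory}

We first identify the size of the mutual giant, and then determine when it survives. The theorems are proved in \ref{app1}.

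\subsection{Size of the mutual giant}

\begin{theorem}[Law of large numbers]
\label{thm:lln}
Assume \eqref{eq:standing}. If $S$ is left-continuous at $p\in(0,1]$, which excludes at most countably many $p$, then
\[
M_N(p)/N\pto S(p),\qquad M_N'(p)/N\pto0 .
\]
The threshold is given by
\begin{equation}
\label{eq:pc}
\frac1{p_c}=\sup_{\theta>0}\ \min_{l\in[L]}\frac{G_l(\theta)}{\theta_l}.
\end{equation}
\end{theorem}

Since $M_N(p)$ is stochastically increasing in $p$, the MIRG is robust exactly when, for every $p\in(0,1]$, it has a mutual component of linear size whp.

\subsection{A criterion for robustness}

Define the truncated mixed moments
\begin{align*}
H_l(x)&=\E\left[W_l\,(\Wmin\wedge x);\,W_{(2)}>x\right],\\
H(x)&=\E\left[\Wmax(\Wmin\wedge x);\,W_{(2)}>x\right].
\end{align*}

\begin{theorem}[Mixed moment criterion]
\label{thm:criterion}
Assume \eqref{eq:standing}.
\begin{enumerate}[(i)]
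\item The threshold satisfies
\[
(1-e^{-1})^L\sup_{x>0}\min_l\kappa_lH_l(x)\le\frac1{p_c}\le2\sup_{x>0}\max_l\kappa_lH_l(x).
\]
\item If $H(x)\to0$ as $x\to\infty$, the MIRG collapses abruptly. This is the case whenever $\E[\Wmax\Wmin]<\infty$.
\item Suppose that $\W$ is exchangeable, or more generally that $H_l\le CH_m$ for some $C$ and all $l,m$. Then
\[
\text{the MIRG is robust}\iff\sup_{x>0}H(x)=\infty .
\]
In particular, it is robust if $\E[\Wmax\Wmin/\log^{1+\varepsilon}(e+\Wmin)]=\infty$ for some $\varepsilon>0$.
\end{enumerate}
\end{theorem}

For independent weights, $\E[\Wmax\Wmin]\le\sum_{l\ne m}\mu_l\mu_m$, so (ii) proves the fragility predicted in \cite{buldyrev} for this model. For two layers it says that weights with finite covariance never prevent the collapse, however heavy their marginal tails are.

Part (iii) shows that the condition of \cite{serrano} on the tail of $\Wmin$ is not necessary in general. Let $\PP(V>x)=x^{-5/2}$ for $x\ge1$, and let $\W$ be $(V^2,V)$ or $(V,V^2)$ with equal probabilities. Then $\Wmin$ has finite variance, but $\Wmax\Wmin=V^3$ and the MIRG is robust. A hub of one layer needs only enough links in the other layers to stay attached there.

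\subsection{What upper tail dependence measures}

Under (R), the function $x^2\bar F(x)$ is regularly varying with positive index. We may therefore choose $x_p\to\infty$ such that $p\,x_p^2\bar F(x_p)\to1$ as $p\to0$. Let $\nu_*$ be the limit measure for identical weights, which lives on the diagonal and satisfies $\nu_*(w>y)=|y|^{-\alpha}$. Below, $s(\nu)$ and $s(\nu_*)$ are computed with the same constants $\kappa_l$.

\begin{theorem}[UTD and heavy damage]
\label{thm:utd}
Assume \eqref{eq:standing} and (R).
\begin{enumerate}[(i)]
\item As $p\to0$, we have $x_p^2S(p)\to s(\nu)$.
\item We have $0<s(\nu_*)<\infty$ and
\begin{equation}
\label{eq:utd}
\lambda^{2/(2-\alpha)}\le\frac{s(\nu)}{s(\nu_*)}\le\min\{1,C\lambda^\gamma\},\qquad\gamma=\frac1\alpha+\frac{\alpha-1}{2-\alpha},
\end{equation}
where $C$ depends only on $\alpha$, $L$ and $(\kappa_l)$. For each $\lambda\in[0,1]$ some $\nu$ attains the lower bound, and $\gamma$ cannot be increased.
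\item If $p_N\to0$ and $Np_N\bar F(\sqrt N)\to\infty$, then $n=N/x_{p_N}^2\to\infty$ and
\[
M_N(p_N)/n\pto s(\nu),\qquad M_N'(p_N)/n\pto0 .
\]
\item If $Np_N\bar F(\sqrt N)\to0$, then $M_N(p_N)\le1$ whp.
\end{enumerate}
\end{theorem}

For example, let $\bar F(x)\sim x^{-\alpha}$ and $\lambda>0$. Then $S(p)\sim s(\nu)p^{2/(2-\alpha)}$. A unique dominant mutual component of diverging size exists if the expected number of retained nodes is much larger than $N^{\alpha/2}$. If that number is much smaller, no two nodes are mutually connected.

With more than two layers, the pairwise coefficients do not determine $\lambda$. The next result says how large a common lower bound on them must be to guarantee robustness.

\begin{corollary}
\label{cor:pair}
Assume \eqref{eq:standing} and (R). If $\lambda^{l,m}>(L-2)/(L-1)$ for all $l\ne m$, the MIRG is robust. For every $L\ge2$ and $\alpha\in(1,2)$, there are weights satisfying (R), with all $\lambda^{l,m}=(L-2)/(L-1)$, for which it collapses abruptly.
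\end{corollary}

Indeed, a union bound gives $\lambda\ge1-\sum_{m\ge2}(1-\lambda^{1,m})>0$, so Theorem~\ref{thm:utd} applies. For the second claim, let one uniformly chosen coordinate of $\W$ equal $1$, and let the others equal a common Pareto$(\alpha)$ variable $V\ge1$. The pairwise coefficients are as stated, and $\E[\Wmax\Wmin]=\E V<\infty$.

\subsection{Asymptotically independent and unequal layers}

When $\lambda=0$, Theorem~\ref{thm:utd} does not give the order of $S(p)$. When the layers have different tails, Theorem~\ref{thm:criterion}(iii) need not apply. Both cases can be treated through the joint tail exponents of \cite{wadsworth}, which extend the coefficient of \cite{ledford}. Assume that $\Wmin\ge1$, that $\E\Wmax^{1+\delta}<\infty$ for some $\delta>0$, and that
\begin{equation}
\label{eq:I}
I(a)=-\lim_{t\to\infty}\frac{\log\PP(W_l\ge t^{a_l}\text{ for all }l)}{\log t}\in[0,\infty]
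\end{equation}
exists for every $a\in[0,\infty)^L$. We call these assumptions condition (E). For $u\in[0,\infty)^L$ put $\pi(u,a)=\sum_m(u_m-a_m)_+$ and
\begin{align*}
\Lambda_l(u)&=u_l+\sup_{a\ge0}\{a_l-I(a)-\pi(u,a)\},\\
J(u)&=\inf_{a\ge0}\{I(a)+\pi(u,a)\},\qquad\Delta=\max_{u\ge0,\,|u|=1}\ \min_l\Lambda_l(u).
\end{align*}

\begin{theorem}[Phase boundary and critical exponent]
\label{thm:exp}
Assume \eqref{eq:standing} and (E). If $\Delta<0$, the MIRG collapses abruptly. If $\Delta>0$, it is robust, the set $\{u\ge0:\min_l\Lambda_l(u)\ge1\}$ has a least element $u^*$, and
\[
S(p)=p^{\,1+J(u^*)+o(1)}\qquad\text{as }p\to0 .
\]
\end{theorem}

Informally, a node needs weight about $p^{-u_l^*}$ in layer $l$ to be safely attached to the giant in that layer. The maximizing $a$ in $\Lambda_l$ may depend on $l$, so different layers may be held together by different groups of nodes.

\section{Robustness under copula structures}
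\label{sec:copula}

We now take Pareto margins, $\PP(W_l>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha\in(1,2)$.

\subsection{Gumbel copula}

For two layers with Gumbel parameter $\vartheta\ge1$, the family simulated in \cite{hanwang}, condition (R) holds with $\lambda=2-2^{1/\vartheta}$. At $\vartheta=1$ the weights are independent and the collapse is abrupt. For every $\vartheta>1$ the MIRG is robust, and $S(p)$ has exact order $p^{2/(2-\alpha)}$. The transition thus sits at the edge of this family.

\subsection{Gaussian copula}

A Gaussian copula with correlations below one has zero UTD. Nevertheless, both kinds of behavior occur in this family.

\begin{corollary}
\label{cor:gauss}
Assume \eqref{eq:standing}. Let $\W$ have the above Pareto margins and a Gaussian copula with all correlations equal to $\rho\in[0,1)$. The MIRG is robust if
\begin{equation}
\label{eq:gauss}
\rho^2>(\alpha-1)\left(\alpha-\frac{1+(L-2)\rho}{L-1}\right),
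\end{equation}
and collapses abruptly under the reverse strict inequality. For $L=2$, condition \eqref{eq:gauss} reads $\rho>\alpha-1$, and then $S(p)=p^{\beta+o(1)}$ as $p\to0$, with
\[
\beta=1+\frac{2\alpha\,(\alpha-1+\rho^2)}{(1+\rho)\,(\rho^2-(\alpha-1)^2)} .
\]
\end{corollary}

The proof is in \ref{app:gauss}. For the value $\alpha=1.1$ used in \cite{hanwang}, any $\rho>0.1$ makes two layers robust. The exponent $\beta$ diverges as $\rho\downarrow\alpha-1$ and tends to the tail-dependent value $2/(2-\alpha)$ as $\rho\uparrow1$.

\section{Concluding remarks}
\label{sec:conc}

Under (R), the UTD coefficient has a direct meaning for systemic risk. A positive joint coefficient rules out an abrupt collapse and guarantees a fixed share of the heavily damaged giant that identical weights would give. A zero coefficient is inconclusive, and so are moderately large pairwise coefficients when there are many layers. For exchangeable layers, the tail of the product $\Wmax\Wmin$ then supplies the missing information, up to the logarithmic factor in Theorem~\ref{thm:criterion}.

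We have not treated infinite-mean weights, the jump points of $S$, or the window where $Np_N\bar F(\sqrt N)$ is of order one. Theorem~\ref{thm:exp} also leaves the case $\Delta=0$ to formula \eqref{eq:pc}. On the statistical side, a natural next step is a test of robustness based on the product of each node's largest and smallest degrees.

\appendix
\renewcommand\thelemma{\Alph{section}.\arabic{lemma}}
\renewcommand\theproposition{\Alph{section}.\arabic{proposition}}
\renewcommand\theequation{\Alph{section}.\arabic{equation}}
\section{Proofs of the results in Sections 3 and 4}
\label{app1}

We begin with properties of $s(\sigma)$ and the representation of the cascade. We then prove one limit theorem that covers both fixed and vanishing $p$.

\subsection{Basic properties of the fixed point}
\label{app:basic}

Since $L\ge2$, we have $\Phi_{t\one}(w)\le\min\{1,t|w|,t^2|w|^2\}$. Thus $(1+|w|)\Phi_\theta(w)$ is at most a constant times $\psi(w)$, locally uniformly in $\theta$. So $G^\sigma$ is finite, continuous and nondecreasing, and
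\begin{equation}
\label{eq:sublinear}
\frac{G_l^\sigma(t\one)}{t}\le\kappa_l\int\min\{|w|/t,|w|^2\}\,d\sigma\longrightarrow0\qquad(t\to\infty).
\end{equation}
Call $\theta$ a \emph{subsolution} if $\theta\le G^\sigma(\theta)$. The subsolutions form a compact set that is closed under coordinatewise maxima, so there is a largest one, $\theta^\sigma$. It is a fixed point, because $G^\sigma(\theta^\sigma)$ is again a subsolution. It follows that $s(\sigma)>0$ if and only if $\theta^\sigma\neq0$, and in that case $\theta^\sigma>0$.

Call $\sigma$ \emph{regular} if $s(q\sigma)\to s(\sigma)$ as $q\uparrow1$. Write $\sigma_N\Rightarrow\sigma$ if the finite measures $\psi\,d\sigma_N$ converge weakly on $E$ to $\psi\,d\sigma$. In that case $G^{\sigma_N}(\theta)$ and $\int\Phi_\theta\,d\sigma_N$ converge for each $\theta$, and locally uniformly by monotonicity. Also,
\begin{equation}
\label{eq:ui}
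\lim_{B\to\infty}\limsup_N\int\left(\min\{|w|/B,|w|^2\}+|w|1_{\{|w|>B\}}\right)d\sigma_N=0 .
\end{equation}

\begin{lemma}
\label{lem:basic}
(i) If $\sigma(w>y)\le\sigma'(w>y)$ for all $y>0$, then $s(\sigma)\le s(\sigma')$.
(ii) If $\sigma_N\Rightarrow\sigma$ and $\sigma$ is regular, then $s(\sigma_N)\to s(\sigma)$.
\end{lemma}

\begin{prf}
(i) Both $\Phi_\theta$ and $w_l\Phi_\theta$ have the form $\prod_mh_m(w_m)$, with $h_m$ smooth, nondecreasing and zero at $0$. By Tonelli's theorem, the integral of such a function is $\int\sigma(w>y)\prod_mh_m'(y_m)\,dy$. Hence $G^\sigma\le G^{\sigma'}$, so $\theta^\sigma\le\theta^{\sigma'}$, and the claim follows.

(ii) By \eqref{eq:sublinear} and \eqref{eq:ui}, the sequence $\theta^{\sigma_N}$ is bounded. Its limit points are fixed points of $G^\sigma$, so $\limsup s(\sigma_N)\le s(\sigma)$. If $s(\sigma)>0$ and $q<1$ is close to $1$, then $\theta=\theta^{q\sigma}$ is positive and $G^\sigma(\theta)=\theta/q>\theta$. So $\theta$ is a subsolution for $\sigma_N$ when $N$ is large, and $\liminf s(\sigma_N)\ge s(q\sigma)/q$. Now let $q\uparrow1$.
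\end{prf}

\subsection{An exact representation of the cascade}

Consider a finite set $V$, a root $o\notin V$, deterministic weights $v_i\in[0,\infty)^L$ and constants $a_l>0$. In the \emph{product model}, each edge $\{i,j\}$ of $V\cup\{o\}$ is present in layer $l$ independently, with probability $1-\exp(-a_lv_{il}v_{jl})$. Write $v_l(B)=\sum_{i\in B}v_{il}$.

Let $\xi_{il}$, for $i\in V$ and $l\in[L]$, be independent exponential clocks with rates $v_{il}$, where rate zero means $\xi_{il}=\infty$. For $A\subseteq V$, define $\widetilde R_l(A)$ as follows. Start from $B=\emptyset$ and, as long as possible, add to $B$ a node $i\in A\setminus B$ with
\begin{equation}
\label{eq:rule}
\xi_{il}\le a_l\,v_l(B\cup\{o\}).
\end{equation}
The right side increases with $B$. Hence the final set $\widetilde R_l(A)$ does not depend on the order of additions, and it increases with $A$. Call $A$ \emph{viable} if $\widetilde R_l(A)=A$ for all $l$. Unions of viable sets are viable, so there is a largest viable set $\mathcal A$.

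\begin{lemma}
\label{lem:clock}
In the product model, $\mathcal C(o)\setminus\{o\}$ has the same law as $\mathcal A$.
\end{lemma}

\begin{prf}
Let $R_l(A)$ be the set of nodes of $A$ joined to $o$ by a layer-$l$ path inside $A\cup\{o\}$. We first claim that, for every deterministic chain $A_1\subseteq\dots\subseteq A_k$,
\begin{equation}
\label{eq:chain}
(R_l(A_1),\dots,R_l(A_k))\stackrel d=(\widetilde R_l(A_1),\dots,\widetilde R_l(A_k)).
\end{equation}
We explore both systems by the same procedure. It keeps a set $B$ of reached nodes and, for each $i\in V\setminus B$, a set $B_i\subseteq B\cup\{o\}$ against which $i$ has been tested. All these sets start empty. A test of $i$ in the graph asks whether $i$ has a layer-$l$ edge to $(B\cup\{o\})\setminus B_i$. A test in the clock system asks whether \eqref{eq:rule} holds. After a success, $i$ joins $B$. After a failure, $B_i$ becomes $B\cup\{o\}$.

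In both systems, the probability of success given the past is
\[
1-\exp\left\{-a_lv_{il}\,v_l\big((B\cup\{o\})\setminus B_i\big)\right\}.
\]
In the graph, this holds because none of the edges involved has been examined. For the clocks, all that is known about $\xi_{il}$ is that it exceeds $a_lv_l(B_i)$, and the exponential law is memoryless. Test nodes of $A_1$ by a fixed rule until $B_i=B\cup\{o\}$ for all $i\in A_1\setminus B$. Then $B$ equals $R_l(A_1)$ or $\widetilde R_l(A_1)$, respectively. Continuing with $A_2,\dots,A_k$ proves \eqref{eq:chain}.

Now put $A^0=V$ and $A^{j+1}=\bigcap_lR_l(A^j)$. By monotonicity, $A^{|V|}$ is the largest set fixed by every $R_l$, which is $\mathcal C(o)\setminus\{o\}$. The same recursion with $\widetilde R_l$ ends at $\mathcal A$. Prescribe the values of all the sets $R_l(A^j)$, $j\le|V|$, $l\in[L]$. These values determine the chain $(A^j)$. Since the layers are independent, the probability of the prescribed values is a product over $l$ of probabilities along this now deterministic chain. By \eqref{eq:chain}, it is the same in both systems.
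\end{prf}

We will use two consequences of \eqref{eq:rule}.

(U) Let $t_l=a_lv_l(\mathcal A\cup\{o\})$. Every $i\in\mathcal A$ has $\xi_i\le t$, and hence
\[
t_l\le a_lv_{ol}+a_l\sum_{i\in V}v_{il}1_{\{\xi_i\le t\}}.
\]

(L) Fix $\theta>0$. Put $U_l=\{i\in V:\xi_{im}\le\theta_m\text{ for all }m\ne l\}$ and
\[
Z_l(t)=\sum_{i\in U_l}v_{il}1_{\{\xi_{il}\le t\}}-t/a_l,\qquad\mathcal E_l=\{v_{ol}+Z_l(t)>0\text{ for all }t\in[0,\theta_l]\}.
\]
On $\bigcap_l\mathcal E_l$, the set $A_\theta=\{i:\xi_i\le\theta\}$ is viable. To see this, let $B=\widetilde R_l(A_\theta)$ and $t=a_lv_l(B\cup\{o\})$. Then $B$ contains every $i\in A_\theta$ with $\xi_{il}\le t$. If $t\le\theta_l$, this gives $v_{ol}+Z_l(t)\le0$, contrary to $\mathcal E_l$. So $t>\theta_l$ and $B=A_\theta$.

\subsection{A limit theorem for deterministic weights}

\begin{proposition}
\label{prop:main}
For each $N$, let $(v_i)$ be a finite deterministic family in $E$. Let $n=n_N\to\infty$ and $b_{l,N}\to1/\mu_l$. Let the edge counts be independent Poisson variables with means $r_{ijl}=g_l(b_{l,N}v_{il}v_{jl}/n)$. Suppose that $\sigma_N=n^{-1}\sum_i\delta_{v_i}\Rightarrow\sigma$ and that $\sigma$ is regular. Then the sizes of the two largest mutual components, divided by $n$, converge in probability to $s(\sigma)$ and $0$.
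\end{proposition}

\begin{prf}
Write $s=s(\sigma)$. By \eqref{eq:ui}, $\max_i|v_i|=o(n)$. Choose $K_N\to\infty$ with $K_N\max_i|v_i|=o(n)$. Call $i$ \emph{heavy} if $|v_i|>K_N$, and \emph{light} otherwise. By \eqref{eq:ui}, the number and the total weight of the heavy nodes are $o(n)$. Deleting them therefore preserves $\sigma_N\Rightarrow\sigma$. Uniformly over pairs with at least one light node,
\begin{equation}
\label{eq:rates}
r_{ijl}=(1+o(1))\,\kappa_lv_{il}v_{jl}/n .
\end{equation}

A sum of independent nonnegative terms that are uniformly $o(1)$ has variance $o(1)$ if its mean is bounded. We call this the \emph{variance bound}. Give clocks to the light nodes, and let $f:E\to[0,1]$ be continuous. The variance bound yields
\begin{equation}
\label{eq:emp}
\widehat G_l(t):=\frac{\kappa_l}n\sum_iv_{il}1_{\{\xi_i\le t\}}\pto G_l^\sigma(t),\qquad
\frac1n\sum_if(v_i)1_{\{\xi_i\le t\}}\pto\int f\Phi_t\,d\sigma ,
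\end{equation}
where the sums run over light nodes. By monotonicity, the convergence is locally uniform in $t\in[0,\infty)^L$. The rest of the proof has four steps.

\medskip\noindent\textbf{Step 1:} \emph{For every $\delta>0$ there is $\eta>0$ such that whp every mutually connected set $A$ of at least $\delta n$ light nodes has $v_l(A)>\eta n$ for all $l$.}

Let $c=2|\kappa|$ and $|A|=k\ge2$. A union bound over spanning trees, \eqref{eq:rates} and the weighted Cayley formula give
\begin{equation}
\label{eq:cayley}
\PP(A\text{ is connected in layer }l)\le(c/n)^{k-1}v_l(A)^{k-2}\prod_{i\in A}v_{il}.
\end{equation}
Suppose $v_l(A)\le\eta n$. Apply \eqref{eq:cayley} to $l$ and to one other layer $m$, and use $v_m(A)^{k-2}\le k^ke^{v_m(A)}$. With $y_i=|v_i|^2e^{|v_i|}$, the expected number of such mutually connected $k$-sets is at most
\[
(c/n)^{2k-2}(\eta n)^{k-2}k^k\sum_{|A|=k}\prod_{i\in A}y_i .
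\]
Since $\log(1+y_i)\le3\psi(v_i)$, we have $\sum_i\log(1+y_i)\le Kn$ for a constant $K$. For $z=k/(\delta n)\ge1$,
\[
\sum_{|A|=k}\prod_{i\in A}y_i\le z^{-k}\prod_i(1+zy_i)\le z^{-k}\prod_i(1+y_i)^z\le(\delta n/k)^ke^{Kk/\delta}.
\]
The expected number is thus at most $(c\eta)^{-2}(c^2\eta\delta e^{K/\delta})^k$. For small $\eta$, the sum over $k\ge\delta n$ and over $l$ tends to zero.

\medskip\noindent\textbf{Step 2:} \emph{Let $\mathcal K_\delta$ be the union of the mutual components with at least $\delta n$ nodes. For all $\delta,\zeta>0$ and continuous $f:E\to[0,1]$, whp}
\begin{equation}
\label{eq:upper}
\frac1n\sum_{i\in\mathcal K_\delta}f(v_i)\le\int f\Phi_{\theta^\sigma}\,d\sigma+\zeta .
\end{equation}

It suffices to prove this for the union $\mathcal K$ of the at most $k_0$ largest such components, where $k_0>(s+1)/\delta$ is fixed. Indeed, the case $f=1$, $\zeta=1$ then shows that $\mathcal K=\mathcal K_\delta$ whp.

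Fix $\varepsilon\in(0,1)$. Introduce a root $o$ and merge all heavy nodes into it. Independently, add a Poisson number of layer-$l$ edges with mean $\varepsilon\kappa_lv_{il}$ between $o$ and each light node $i$. A mutual component containing a heavy node becomes a mutually connected set containing $o$. By Step 1, whp every other component of $\mathcal K$ receives an added edge in every layer. So whp all light nodes of $\mathcal K$ belong to $\mathcal C(o)$ in the new graph.

By \eqref{eq:rates}, for large $N$ the new graph is stochastically dominated by the product model with $a_l=(1+\varepsilon)\kappa_l/n$ and $v_{ol}=2\varepsilon n$. By Lemma~\ref{lem:clock}, it remains to bound $n^{-1}\sum_{i\in\mathcal A}f(v_i)$. The vector $t$ in (U) satisfies
\begin{equation}
\label{eq:t}
t\le(1+\varepsilon)\big(2\varepsilon\kappa+\widehat G(t)\big).
\end{equation}

We check that $t$ is tight. If $|t|\ge B\ge8|\kappa|$, then $\widehat G_l(|t|\one)\ge|t|/4$ for some $l$. With $B_j=2^jB$, it follows that $\widehat G_l(B_j\one)\ge B_j/8$ for some $j\ge1$. By Markov's inequality, this has probability at most
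\[
8L|\kappa|\int|w|\sum_{j\ge1}\min\{B_j^{-1},B_j|w|^2\}\,d\sigma_N\le32L|\kappa|\int\min\{|w|/B,|w|^2\}\,d\sigma_N .
\]
Tightness now follows from \eqref{eq:ui}.

By \eqref{eq:emp} and \eqref{eq:t}, whp $t$ lies in the set
\[
\{\theta\ge0:\theta\le(1+\varepsilon)(3\varepsilon\kappa+G^\sigma(\theta))\}.
\]
These sets are compact by \eqref{eq:sublinear}, and they decrease to the set of subsolutions as $\varepsilon\downarrow0$. Given $\zeta'>0$, we can thus choose $\varepsilon$ so that $t\le\theta^\sigma+\zeta'\one$ whp. Every $i\in\mathcal A$ has $\xi_i\le t$, so \eqref{eq:emp} gives \eqref{eq:upper} when $\zeta'$ is small.

Taking $f=1$ proves the proposition if $s=0$. From now on let $s>0$.

\medskip\noindent\textbf{Step 3:} \emph{Let $q<1$ satisfy $s(q\sigma)>0$, and put $\theta=\theta^{q\sigma}$. For every $\zeta>0$, uniformly over nodes $o$ with $v_o$ in a fixed compact set,}
\begin{equation}
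\label{eq:lower}
\PP\left(|\mathcal C(o)|\ge(s(q\sigma)/q-\zeta)n\right)\ge\Phi_\theta(v_o)-o(1).
\end{equation}

Fix $q'\in(q,1)$. For large $N$, the graph on the light nodes dominates the product model with $a_l=q'\kappa_l/n$, which we root at $o$. Omitting $o$ changes the normalized sums below by $O(1/n)$. By \eqref{eq:emp}, $|A_\theta|/n\pto\int\Phi_\theta\,d\sigma=s(q\sigma)/q$. Each event $\mathcal E_l$ is decreasing in all the clocks, so Harris's inequality \cite{harris} gives $\PP(\bigcap_l\mathcal E_l)\ge\prod_l\PP(\mathcal E_l)$. By Lemma~\ref{lem:clock} and (L), it is enough to show that
\[
\PP(\mathcal E_l)\ge1-e^{-\theta_lv_{ol}}-o(1).
\]

Consider the nonincreasing process
\[
D(t)=a_l\sum_{i\in U_l}v_{il}\left(1-e^{-\theta_lv_{il}}\right)1_{\{\xi_{il}>t\}} .
\]
The variance bound gives $D(t)\pto q'\kappa_l\int w_l\Phi_\theta(w)e^{-tw_l}\,d\sigma$. At $t=0$ this limit is $(q'/q)\theta_l$. Hence there is $t_0\in(0,\theta_l)$ such that $D(t_0)>\theta_l$ whp.

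Condition on the clocks of the other layers. A clock $\xi_{il}$ with $i\in U_l$ that has not yet rung does so at rate $v_{il}$, and then multiplies $X(t)=e^{-\theta_lZ_l(t)}$ by $e^{-\theta_lv_{il}}$. The drift of $X$ is therefore $X(t)(\theta_l-D(t))/a_l$. So $X$, stopped when $D$ first becomes at most $\theta_l$, is a nonnegative supermartingale with $X(0)=1$. The maximal inequality gives
\[
\PP\left(Z_l(t)\le-v_{ol}\text{ for some }t\le t_0\right)\le e^{-\theta_lv_{ol}}+o(1).
\]

On $[t_0,\theta_l]$, \eqref{eq:emp} shows that $a_lZ_l(t)+t$ converges uniformly in probability to
\[
q'G_l^\sigma(\theta_1,\dots,\theta_{l-1},t,\theta_{l+1},\dots,\theta_L).
\]
This function of $t$ is concave, vanishes at $0$ and equals $(q'/q)\theta_l$ at $\theta_l$. It is therefore at least $(q'/q)t$. So $Z_l>0$ on $[t_0,\theta_l]$ whp, which proves \eqref{eq:lower}.

\medskip\noindent\textbf{Step 4:} \emph{Conclusion.} Choose a continuous $f:E\to[0,1]$ with compact support and $b=\int f\Phi_{\theta^\sigma}\,d\sigma>0$. For $\zeta\in(0,s/4)$ put
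\[
Y=\frac1n\sum_if(v_i)1_{\{|\mathcal C(i)|\ge(s-2\zeta)n\}} .
\]
These variables are uniformly bounded, and $(Y-b)_+\pto0$ by Step 2. For $q$ close to $1$, regularity, Step 3 and $\theta^{q\sigma}\le\theta^\sigma$ give
\[
\liminf_N\E Y\ge\int f\Phi_{\theta^{q\sigma}}\,d\sigma\ge b-\big(s-s(q\sigma)/q\big).
\]
Letting $q\uparrow1$, we obtain $\liminf\E Y\ge b$, and hence $Y\pto b>0$. So whp some mutual component has at least $(s-2\zeta)n$ nodes. By Step 2, $|\mathcal K_\delta|\le(s+\zeta)n$ whp for each $\delta>0$. As $\zeta$ and $\delta$ are arbitrary, both claims follow.
\end{prf}

\subsection{Proof of Theorem~\ref{thm:lln}}

Condition on all the weights and on the set of retained nodes. Nodes with $\W_i=0$ are isolated and can be ignored. Take $n=N$, $b_{l,N}=N/T_l(N)$, and $v_i=\W_i$ for retained $i$. By the strong law of large numbers, almost surely $b_{l,N}\to1/\mu_l$ and $\sigma_N\Rightarrow pP$. Regularity of $pP$ is left-continuity of $S$ at $p$, so Proposition~\ref{prop:main} gives the two limits. Finally, $S(p)>0$ if and only if $\theta\le pG(\theta)$ for some $\theta>0$, which gives \eqref{eq:pc}. \hfill$\square$

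\medskip
The next lemma is used in the proofs of Theorems~\ref{thm:criterion} and~\ref{thm:exp}.

\begin{lemma}
\label{lem:abrupt}
If $\min_lG_l(\theta)/\theta_l\to0$ as $\theta\to0$ through positive vectors, then the MIRG collapses abruptly.
\end{lemma}

\begin{prf}
Let $p\le1$ and $S(p)>0$. Then $G_l(\theta(p))/\theta_l(p)=1/p\ge1$ for all $l$. Hence $|\theta(p)|\ge t_0$ for some $t_0>0$ that does not depend on $p$. For some $l$ and every $K$, the fixed point equation gives
\[
t_0\le p\kappa_l\E[W_l\Phi_{\theta(p)}(\W)]\le|\kappa|\left(KS(p)+\E[\Wmax;\Wmax>K]\right).
\]
Taking $K$ large bounds $S(p)$ from below.
\end{prf}

\subsection{Proof of Theorem~\ref{thm:criterion}}

(i) Take $\theta=\one/x$. Since $1-e^{-y}\ge(1-e^{-1})(y\wedge1)$, we have
\[
x\Phi_\theta(\W)\ge(1-e^{-1})^L(\Wmin\wedge x)\quad\text{on }\{W_{(2)}>x\}.
\]
The lower bound follows from \eqref{eq:pc}.

For the upper bound, take any $\theta>0$. Choose $l$ with $\theta_l=|\theta|$ and put $x=1/\theta_l$. With $a=\Wmin\wedge x\le b=W_{(2)}\wedge x$,
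\[
x^2\Phi_\theta(\W)\le ab\le2\int_0^b(a\wedge y)\,dy=2\int_0^x(\Wmin\wedge y)1_{\{W_{(2)}>y\}}\,dy .
\]
Therefore
\begin{equation}
\label{eq:average}
\frac{G_l(\theta)}{\theta_l}\le\frac{2\kappa_l}x\int_0^xH_l(y)\,dy ,
\end{equation}
and \eqref{eq:pc} gives the upper bound.

(ii) We have $H_l(y)\le H(y)\le y\,\E\Wmax$. If $H(y)\to0$, the right side of \eqref{eq:average} tends to zero as $\theta\to0$, and Lemma~\ref{lem:abrupt} applies. If $\E[\Wmax\Wmin]<\infty$, then $H(y)\to0$ by dominated convergence.

(iii) The assumption gives $H_m\le H\le\sum_lH_l\le LCH_m$ for each $m$, so the equivalence follows from (i). If $H\le K$, then for all $j\ge0$,
\[
\E[\Wmax\Wmin;\,2^j<\Wmin\le2^{j+1}]\le2H(2^j)\le2K .
\]
Dividing by $\log^{1+\varepsilon}(e+2^j)$ and summing shows that the logarithmic moment is finite for every $\varepsilon>0$. Here the event $\{\Wmin\le1\}$ contributes at most $\E\Wmax$. \hfill$\square$

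\subsection{Proof of Theorem~\ref{thm:utd}}

The measure $\nu$ is homogeneous of order $-\alpha$. Thus $\int\psi\,d\nu<\infty$, and
\begin{equation}
\label{eq:hom}
G^\nu(c\theta)=c^{\alpha-1}G^\nu(\theta),\qquad\int\Phi_{c\theta}\,d\nu=c^\alpha\int\Phi_\theta\,d\nu .
\end{equation}
It follows that $\theta^{q\nu}=q^{1/(2-\alpha)}\theta^\nu$ and
\begin{equation}
\label{eq:scale}
s(q\nu)=q^{2/(2-\alpha)}s(\nu).
\end{equation}
In particular, $\nu$ is regular.

(i) Let $\sigma^{(p)}=p\,x_p^2\,\PP(\W/x_p\in\cdot)$. A change of variables gives $\theta^{\sigma^{(p)}}=x_p\theta(p)$ and $s(\sigma^{(p)})=x_p^2S(p)$. By (R), $\sigma^{(p)}\to\nu$ vaguely on $E$. Karamata's theorem, applied to $\Wmax$, gives
\[
\limsup_{p\to0}\int_{\{|w|\le\varepsilon\}\cup\{|w|>K\}}\psi\,d\sigma^{(p)}\le C\left(\varepsilon^{2-\alpha}+K^{1-\alpha}\right).
\]
So $\sigma^{(p)}\Rightarrow\nu$, and Lemma~\ref{lem:basic}(ii) applies.

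(ii) By \eqref{eq:hom}, $c\one$ is a subsolution for $\nu_*$ when $c$ is small, so $s(\nu_*)>0$. For $y>0$,
\[
\lambda|y|^{-\alpha}=\nu(w>|y|\one)\le\nu(w>y)\le|y|^{-\alpha}.
\]
Lemma~\ref{lem:basic}(i) gives $s(\lambda\nu_*)\le s(\nu)\le s(\nu_*)$, and \eqref{eq:scale} for $\nu_*$ yields the lower bound. It is attained when $\nu-\lambda\nu_*$ is carried by the coordinate axes, where $\Phi_\theta$ vanishes.

For the remaining upper bound, note that
\[
\nu(w_{\max}>a,\,w_{\min}>b)\le m(a,b):=\min\{La^{-\alpha},\lambda b^{-\alpha}\}.
\]
Since $\Phi_{\one}(w)\le(w_{\max}\wedge1)(w_{\min}\wedge1)$ and $1<\alpha<2$,
\begin{align*}
G_l^\nu(\one)&\le\kappa_l\int_0^1\!\!\int_0^\infty m(a,b)\,da\,db\le C\lambda^{1-1/\alpha},\\
\int\Phi_{\one}\,d\nu&\le\int_0^1\!\!\int_0^\infty m(a,b)\,db\,da\le C\lambda^{1/\alpha}.
\end{align*}
Let $t=|\theta^\nu|$. Then $t\le|G^\nu(t\one)|$, so \eqref{eq:hom} gives $t^{2-\alpha}\le C\lambda^{1-1/\alpha}$. Hence $s(\nu)\le t^\alpha\int\Phi_{\one}\,d\nu\le C\lambda^\gamma$.

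To see that $\gamma$ is optimal, keep $(\kappa_l)$ fixed by adjusting $(c_l)$. Let $V$ be Pareto$(\alpha)$, and let $\W$ be $V\one$ with one uniformly chosen coordinate multiplied by $\varepsilon\in(0,1)$. Then $\lambda=L\varepsilon^\alpha/(L-1+\varepsilon^\alpha)$. Integrating over $|w|>1/\varepsilon$ gives $G_l^\nu(\one)\ge c\varepsilon^{\alpha-1}$ for all $l$, and integrating over $1\le|w|\le2$ gives $\int\Phi_{\one}\,d\nu\ge c\varepsilon$. Here $c>0$ does not depend on $\varepsilon$. Thus $t\one$ is a subsolution when $t^{2-\alpha}=c\varepsilon^{\alpha-1}$, and $s(\nu)\ge c\varepsilon t^\alpha\ge c'\lambda^\gamma$.

(iii) Write $x=x_{p_N}$. Since $p_Nx^2\bar F(x)\to1$ and $y^2\bar F(y)$ is regularly varying with positive index, the hypothesis means that $x=o(\sqrt N)$. So $n\to\infty$. Put $v_i=\W_i/x$ for retained $i$, and $b_{l,N}=N/T_l(N)$. Then $W_{il}W_{jl}/T_l(N)=b_{l,N}v_{il}v_{jl}/n$.

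The random measure $\sigma_N=n^{-1}\sum_i\delta_{v_i}$ has mean $\sigma^{(p_N)}$. For continuous $f$ with compact support in $E$, the variance of $\int f\,d\sigma_N$ is $O(1/n)$. The estimate in (i) and Markov's inequality control the mass of $\psi\,d\sigma_N$ near zero and infinity. So $\sigma_N\Rightarrow\nu$ in probability. Every subsequence has a further subsequence along which this holds almost surely. Proposition~\ref{prop:main}, applied conditionally along it, gives the claim.

(iv) Let $Q=\sum|\W_i|^2$, summed over retained nodes. The probability that some retained node has $|\W_i|>\sqrt N$ is $O(Np_N\bar F(\sqrt N))$. By Karamata's theorem, the expected contribution of the other nodes to $Q/N$ obeys the same bound. So $Q/N\pto0$.

It follows from \eqref{eq:standing} that whp all edge means between retained nodes are at most $cW_{il}W_{jl}/N$, with $c=2|\kappa|$. By the Cauchy--Schwarz inequality, any $k$ retained nodes have total weight at most $\sqrt{kQ}$ in each layer. Now use \eqref{eq:cayley}, with $v_i=\W_i$ and $n=N$, in layers $1$ and $2$. The conditional expected number of mutually connected sets with at least two nodes is at most
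\[
\sum_{k\ge2}\left(\frac cN\right)^{2k-2}(kQ)^{k-2}\frac{Q^k}{k!}\le\sum_{k\ge2}e^k\left(\frac{cQ}N\right)^{2k-2}\pto0 .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exp}}

We have $I(0)=0$, and Markov's inequality gives $I(a)\ge|a|$. So $\Lambda_l$ and $J$ are finite and Lipschitz. Replacing $t$ by $t^c$ in \eqref{eq:I} shows that $I$ is homogeneous of degree one, and hence so are $\Lambda_l$ and $J$.

\medskip\noindent\textbf{Step 1:} \emph{With $\theta=(t^{-u_1},\dots,t^{-u_L})$, locally uniformly in $u\ge0$ as $t\to\infty$,}
\begin{equation}
\label{eq:laplace}
G_l(\theta)/\theta_l=t^{\Lambda_l(u)+o(1)},\qquad\E\Phi_\theta(\W)=t^{-J(u)+o(1)} .
\end{equation}

The function $\Phi_\theta(w)$ is within constant factors of $\prod_m(1\wedge\theta_mw_m)$. Restricting the expectations to $\{W_m\ge t^{a_m}\text{ for all }m\}$ and optimizing over $a$ gives the lower bounds.

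For the upper bounds, the event $\{\Wmax>t^A\}$ contributes $O(t^{-\delta A})$ to $\E[W_l\Phi_\theta]$ and to $\E\Phi_\theta$. This is negligible for large $A$. Cover the complement by finitely many boxes $\{t^{a_m}\le W_m<t^{a_m+\varepsilon}\text{ for all }m\}$. Such a box has probability at most $t^{-I(a)+o(1)}$, read as smaller than every power if $I(a)=\infty$. On it, $W_l\le t^{a_l+\varepsilon}$ and $\Phi_\theta\le t^{-\pi(u,a)+L\varepsilon}$. Summing and letting $\varepsilon\downarrow0$ proves \eqref{eq:laplace} for each $u$.

Finally, $1-e^{-cy}\le c(1-e^{-y})$ for $c\ge1$. So the base-$t$ logarithms of the left sides of \eqref{eq:laplace} are Lipschitz in $u$, uniformly in $t$. This gives local uniformity.

\medskip\noindent\textbf{Step 2:} \emph{The case $\Delta<0$.} For $\theta>0$ with $|\theta|<1$, put $t=1/\min_l\theta_l$ and write $\theta_l=t^{-u_l}$. Then $u\ge0$ and $|u|=1$. As $\theta\to0$, \eqref{eq:laplace} gives $\min_lG_l(\theta)/\theta_l\le t^{\Delta+o(1)}\to0$, and Lemma~\ref{lem:abrupt} applies.

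\medskip\noindent\textbf{Step 3:} \emph{The case $\Delta>0$.} The set $\{u\ge0:\min_l\Lambda_l(u)\ge1\}$ is closed, and it is nonempty by homogeneity. It is also closed under coordinatewise minima, because $\Lambda_l$ is nonincreasing in $u_m$ for $m\ne l$. So it has a least element $u^*$.

Take $t=1/p$ and fix $\varepsilon>0$. By \eqref{eq:laplace}, the vector with coordinates $p^{(1+\varepsilon)u_l^*}$ is a subsolution for $pP$ when $p$ is small. This proves robustness. Write $\theta_l(p)=p^{u_l(p)}$. Since $\theta_l(p)\le pc_l$, we have $0\le u(p)\le(1+\varepsilon)u^*$ for small $p$. The identity $G_l(\theta(p))/\theta_l(p)=t$ and \eqref{eq:laplace} show that every limit point $u$ of $u(p)$ has $\Lambda_l(u)=1$ for all $l$. Hence $u\ge u^*$, and so $u(p)\to u^*$. The second part of \eqref{eq:laplace} now gives $S(p)=p\,\E\Phi_{\theta(p)}(\W)=p^{1+J(u^*)+o(1)}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gauss}}
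\label{app:gauss}

Let $\Sigma$ be the correlation matrix. For $a_l>0$, the event $W_l\ge t^{a_l}$ means that the underlying normal variable exceeds $(1+o(1))\sqrt{2\alpha a_l\log t}$. The logarithmic asymptotics of Gaussian orthant probabilities therefore give (E), with
\[
I(a)=\inf\left\{\alpha\,z^\top\Sigma^{-1}z:\ (z_l)_+^2\ge a_l\text{ for all }l\right\}\ge\alpha|a| .
\]
Put
\[
h=\frac{1+(L-2)\rho}{L-1},\qquad d=1-\frac{\alpha(\alpha-1)}{(\alpha-1)h+\rho^2},
\]
so that \eqref{eq:gauss} is equivalent to $d>0$. We claim that
\begin{equation}
\label{eq:profile}
\sup_{a_1\ge0}\{a_1-I(a_1,y,\dots,y)\}=-(1-d)y,\qquad y\ge0 .
\end{equation}
This is clear for $y=0$. For $y>0$ we must maximize $(z_1)_+^2-\alpha z^\top\Sigma^{-1}z$ subject to $z_2,\dots,z_L\ge\sqrt y$. By convexity and symmetry of the quadratic form, we may take $z_2=\dots=z_L=r$. Then
\[
z^\top\Sigma^{-1}z=\frac{r^2}h+\frac{(z_1-\rho r/h)^2}{1-\rho^2/h}.
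\]
The maximum over $z_1$ is $-(1-d)r^2$, attained at $z_1=\alpha\rho r/((\alpha-1)h+\rho^2)$. As $d<1$, the best choice is $r=\sqrt y$, which proves \eqref{eq:profile}.

Suppose that $d<0$, and let $Y=\min_{m\ge2}W_m$. Cover the range of $W_1$ by intervals as in Step 1 of the previous proof. Then \eqref{eq:profile} gives $\E[W_1;Y\ge t]\le t^{d-1+o(1)}$. Integrating over $t$, we get $\E[W_1Y]<\infty$. By exchangeability $\E[\Wmax\Wmin]\le L\,\E[W_1Y]$, so Theorem~\ref{thm:criterion}(ii) applies.

Suppose that $d>0$. By \eqref{eq:profile}, some $a=(a_1,1,\dots,1)$ satisfies $a_1+1>I(a)$. Since $I(a)\ge\alpha$, we have $a_1>0$. Choose $l$ with $a_l=a_1\vee1$. Then $\Lambda_l((a_1\wedge1)\one)\ge a_1+1-I(a)>0$. By symmetry this holds for every $l$, so $\Delta>0$ and the MIRG is robust.

Finally, let $L=2$ and $\rho>\alpha-1$. Then $h=1$ and
\[
d=\frac{\rho^2-(\alpha-1)^2}{\alpha-1+\rho^2}\in(0,1).
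\]
By \eqref{eq:profile}, $\Lambda_1(\one)\le\sup_{y\ge0}\{1-(1-d)y-(1-y)_+\}=d$. Equality holds because the maximizer for $y=1$ has $z_1=\alpha\rho/(\alpha-1+\rho^2)\ge1$. The least element $u^*$ is symmetric, so $u^*=\one/d$.

The largest eigenvalue of $\Sigma$ is $1+\rho$. Hence $I(a)\ge\alpha(a_1+a_2)/(1+\rho)$, with equality at $a=\one$. Since $\alpha<1+\rho$, it follows that $J(\one)=2\alpha/(1+\rho)$. Theorem~\ref{thm:exp} gives $\beta=1+J(\one)/d$, as stated. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{cohen} R.~Cohen, K.~Erez, D.~ben-Avraham, S.~Havlin, Resilience of the Internet to random breakdowns, Phys. Rev. Lett. 85 (2000) 4626--4628.

\bibitem{buldyrev} S.~V. Buldyrev, R.~Parshani, G.~Paul, H.~E. Stanley, S.~Havlin, Catastrophic cascade of failures in interdependent networks, Nature 464 (2010) 1025--1028.

\bibitem{cirkovic} D.~Cirkovic, T.~Wang, D.~B.~H. Cline, Emergence of multivariate extremes in multilayer inhomogeneous random graphs, arXiv:2403.02220 (2024).

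\bibitem{hanwang} Z.~Han, T.~Wang, Measuring interlayer dependence of large degrees in multilayer inhomogeneous random graphs, arXiv:2502.17934 (2025).

\bibitem{son} S.-W. Son, G.~Bizhani, C.~Christensen, P.~Grassberger, M.~Paczuski, Percolation theory on interdependent networks based on epidemic spreading, EPL 97 (2012) 16006.

\bibitem{baxter} G.~J. Baxter, S.~N. Dorogovtsev, A.~V. Goltsev, J.~F.~F. Mendes, Avalanche collapse of interdependent networks, Phys. Rev. Lett. 109 (2012) 248701.

\bibitem{min} B.~Min, S.~D. Yi, K.-M. Lee, K.-I. Goh, Network robustness of multiplex networks with interlayer degree correlations, Phys. Rev. E 89 (2014) 042811.

\bibitem{bsc} S.~V. Buldyrev, N.~Shere, G.~A. Cwilich, Interdependent networks with identical degrees of mutually dependent nodes, Phys. Rev. E 83 (2011) 016112; arXiv:1009.3183.

\bibitem{serrano} M.~\'A. Serrano, L.~Buzna, M.~Bogu\~n\'a, Escaping the avalanche collapse in self-similar multiplexes, New J. Phys. 17 (2015) 053033.

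\bibitem{molloy} M.~Molloy, Sets that are connected in two random graphs, Random Structures Algorithms 45 (2014) 498--512.

\bibitem{jerrum} M.~Jerrum, T.~Makai, The size of the giant joint component in a binomial random double graph, Electron. J. Combin. 28 (2021); arXiv:1906.09977.

\bibitem{sellke} T.~Sellke, On the asymptotic distribution of the size of a stochastic epidemic, J. Appl. Probab. 20 (1983) 390--394.

\bibitem{limic} V.~Limic, The eternal multiplicative coalescent encoding via excursions of L\'evy-type processes, Bernoulli 25 (2019) 2479--2507.

\bibitem{martinrath} J.~B. Martin, B.~R\'ath, Rigid representations of the multiplicative coalescent with linear deletion, Electron. J. Probab. 22 (2017).

\bibitem{resnick} S.~I. Resnick, Heavy-Tail Phenomena: Probabilistic and Statistical Modeling, Springer, 2007.

\bibitem{wadsworth} J.~L. Wadsworth, J.~A. Tawn, A new representation for multivariate tail probabilities, Bernoulli 19 (2013) 2689--2714.

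\bibitem{ledford} A.~W. Ledford, J.~A. Tawn, Statistics for near independence in multivariate extreme values, Biometrika 83 (1996) 169--187.

\bibitem{harris} T.~E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13--20.

\end{thebibliography}

\end{document}
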